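\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{A Short Note on Information Gain and Optimal Spanning Coresets for $\ell_p$ Subspace Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spanning coreset is a subset of a point set whose span contains a $k$-dimensional subspace that fits all the points, in the $\ell_p$ sense, within a factor $1+\epsilon$ of the optimum. The general bound on its size has stood at $\tO(k^2/\epsilon)$ since 2007, and nearly tight bounds were known only for $1<p\le 2$. We prove that the optimal size is $\Theta(k/\epsilon)$ for every $p\in[1,\infty]$, with absolute constants. The proof adapts the link between eluder dimension and information gain from bandit theory: a badly approximated point has a large increment of a log-determinant, and a maximizer of that log-determinant admits no large increment. As an application, a Gaussian map into $\tO(pk/\epsilon^2)$ dimensions preserves the optimal cost. This improves the bound $\tO(pk^2/\epsilon^3)$ and is optimal up to a logarithmic factor for each fixed $p<\infty$.
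\end{abstract}

\section{Introduction}

Subspace approximation asks for the $k$-dimensional subspace closest to a finite point set, where closeness is the $\ell_p$ norm of the vector of Euclidean distances. The case $p=2$ is principal component analysis, $p=1$ is its usual robust variant, and $p=\infty$ asks for the thinnest enclosing cylinder around a subspace. A \emph{spanning coreset} is a subset of the points whose span contains a $(1+\epsilon)$-optimal subspace. Its size can be bounded independently of the number of points and of the ambient dimension. This fact underlies approximation schemes and dimension reduction for the problem \cite{HV02,SV12,DV07,KR15,CW25}.

For $p=2$, a series of papers established that the optimal size is $\Theta(k/\epsilon)$ \cite{DRVW06,DV06,BDM14}. For general $p$, Shyamalkumar and Varadarajan \cite{SV12} proved the bound $\tO(k^2/\epsilon)$. More recently, Woodruff and Yasuda \cite{WY24} obtained the nearly optimal bound $\tO(k/\epsilon)$ for $1<p<2$, and the other values of $p$ remained open. Their sampling method needs $\tO(k/\epsilon^2)$ points at $p=1$, and its sample size grows like $k^{p/2}$ for $p>2$. To our knowledge, no bound linear in $k$ was known for any $p>2$, and no subquadratic bound for $p\ge4$.

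The problem is easier if the whole span may be used as the approximating subspace. For that variant, Guruswami and Sinop \cite{GS12} treated $p=2$ by volume sampling, and Neumayer and Ullrich \cite{NU26} treated the uniform error by subsets of maximal volume. One can return to dimension $k$ by projecting an optimal subspace onto the span, but for $p=\infty$ this only guarantees a factor of about $\sqrt2$.

A separate line of work, in bandit theory, also counts how many points are needed before all others become predictable. It uses the \emph{eluder dimension} \cite{RV13} and the \emph{information gain} \cite{SKKS10}, a regularized log-determinant. Huang, Kakade, Lee and Lei \cite{HKLL21} showed that the two are essentially equivalent for balls in Hilbert spaces. Their key observation is that a point is hard to predict from a set when, and only when, it adds much to the information gain of that set. They combine this with a reordering of the points that maximize the gain.

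These two lines of work suggest the following questions:
\begin{center}
\emph{Do $\mathcal O(k/\epsilon)$ points span a nearly optimal subspace for every $p$?\\
Can information gain identify such points?}
\end{center}

\paragraph{Contribution.} We answer both questions affirmatively. For all $p\in[1,\infty]$ and $\epsilon\in(0,1]$, the optimal size of a spanning coreset lies between $k/(6\epsilon)$ and $3k/\epsilon$. The upper bound is the new part. It removes a factor $k$ and all logarithms from the bound of \cite{SV12}, and like that bound it holds for each distance separately. The lower bound follows the construction of \cite{DV06}; see also \cite{WY24}. We then use the upper bound to save a factor $k/\epsilon$ in the dimension reduction theorems of \cite{KR15,CW25}.

\section{Preliminaries}

\paragraph{Notation.} The following symbols are fixed for the whole note.
\begin{itemize}
\item $\cX$: a nonempty finite multiset in $\R^d$, where $d$ is arbitrary.
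\item $V$: a linear subspace of dimension at most $k$, where $k\ge1$.
\item $x^\perp$: the component of $x$ orthogonal to $V$, so that $\|x^\perp\|=\dist(x,V)$.
\item $\cS=(x_1,\dots,x_m)$: a sequence of points, with repetitions allowed, and $\cS^\perp=(x_1^\perp,\dots,x_m^\perp)$.
\end{itemize}
The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\tO$ hides powers of $\log(k/\epsilon)$.

\paragraph{Spanning Coreset.}

\begin{definition}[Subspace Approximation]
For $p\in[1,\infty]$ and a linear subspace $W$, let
\[
\cost_p(\cX,W)=\big\|(\dist(x,W))_{x\in\cX}\big\|_p,\qquad
\opt_p(\cX)=\min_{\dim W\le k}\cost_p(\cX,W).
\]
\end{definition}

\begin{definition}[Spanning Coreset Size]
$s_p(k,\epsilon)$ is the least $m$ such that every $\cX$, in every dimension, has at most $m$ points whose span contains a subspace $W$ with $\dim W\le k$ and $\cost_p(\cX,W)\le(1+\epsilon)\opt_p(\cX)$.
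\end{definition}

\paragraph{Information Gain.}

\begin{definition}[Information Gain \cite{SKKS10,HKLL21}]
Fix $\lambda>0$, and let $G_\cS$ be the Gram matrix of $\cS$. The information gain of $\cS$ and its increment at $x$ are
\[
\gamma(\cS)=\log\det\Big(I+\frac1\lambda G_\cS\Big),\qquad
\Delta\gamma(x|\cS)=\gamma(\cS,x)-\gamma(\cS).
\]
\end{definition}

This quantity rewards new directions whether or not they help to locate $V$. We therefore subtract the part that has nothing to do with $V$.

\begin{definition}[Relative Information Gain]
The information gain of $\cS$ relative to $V$ and its increment at $x$ are
\[
\Gamma(\cS)=\gamma(\cS)-\gamma(\cS^\perp),\qquad
\Delta\Gamma(x|\cS)=\Gamma(\cS,x)-\Gamma(\cS).
\]
\end{definition}

Neither $\gamma$ nor $\Gamma$ depends on the order of the points.

\begin{remark}
Suppose that a standard Gaussian vector $g$ is observed through the values $\langle g,x_i\rangle$, with independent Gaussian noise of variance $\lambda$. Then $\Gamma(\cS)/2$ is the mutual information between the observations and the projection of $g$ onto $V$. In the language of optimal design, it is a Bayesian $D_s$-criterion. The proofs do not use this interpretation.
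\end{remark}

\section{Main Results}

Our first theorem moves any subspace linearly into the span of a few data points, while no distance to a data point grows by much. The second draws the consequence for spanning coresets.

\begin{theorem}\label{thm:main}
Let $\dim V\le k\le m$. There are points $x_1,\dots,x_m\in\cX$ and a linear map $A:\R^d\to\spn(x_1,\dots,x_m)$ such that
\[
\|x-Av\|\le\frac{m+1+k}{m+1-k}\,\|x-v\|\qquad\text{for all }x\in\cX\text{ and }v\in V.
\]
\end{theorem}

\begin{theorem}\label{thm:size}
For all $p\in[1,\infty]$, $k\ge1$ and $\epsilon\in(0,1]$,
\[
\frac{k}{6\epsilon}\le s_p(k,\epsilon)\le\Big\lceil\frac{2k}{\epsilon}\Big\rceil+k-1\le\frac{3k}{\epsilon}.
\]
\end{theorem}

Theorem~\ref{thm:main} does not involve $p$. The same upper bound therefore holds for every monotone norm of the vector of distances, and also when a prescribed number of outliers is discarded.

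We derive both theorems below from two lemmas, which are proved in the appendix.

\subsection{Proofs}

The first step in \cite{HKLL21} is that a point which is independent of $\cS$, in the eluder sense, has a large increment $\Delta\gamma$. Our counterpart concerns the ridge smoother
\[
A_\cS=\Sigma(\lambda I+\Sigma)^{-1},\qquad \Sigma=\sum_{i=1}^m x_ix_i^\top .
\]
Its range is $\spn(\cS)$ and its operator norm is at most $1$. If $A_\cS$ pushes some point of $V$ away from $x$, then $x$ has a large increment $\Delta\Gamma$.

\begin{lemma}\label{lem:increment}
For all $\cS$, all $x\in\R^d$ and all $v\in V$,
\[
\Delta\Gamma(x|\cS)\ge\log\frac{\lambda+\|x-A_\cS v\|^2}{\lambda+\|x-v\|^2}.
\]
\end{lemma}

The second step in \cite{HKLL21} orders the points so that their increments decrease, using the submodularity of $\gamma$. The relative gain is not submodular: for $V=\spn(e_1)$, the point $e_2$ has increment zero on the empty sequence and a positive increment on $(e_1+e_2)$. It is still possible to order the points so that the \emph{last} increment is small.

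\begin{lemma}\label{lem:order}
Let $\cT=(x_1,\dots,x_{m+1})$ satisfy $\|x_i^\perp\|\le1$ for all $i$, and let $\cT_{-j}$ be $\cT$ without its $j$-th entry. Then for some $j$,
\[
\exp\big(-\Delta\Gamma(x_j|\cT_{-j})\big)\ge1-\Big(1+\frac1\lambda\Big)\frac{k}{m+1}.
\]
\end{lemma}

At a maximizer of $\Gamma$, Lemma~\ref{lem:order} bounds the increment of every further point. This is an exchange argument of the kind familiar from optimal design and maximal volume subsets \cite{Fed72,MSTX19,NU26}. Lemma~\ref{lem:increment} then turns the bound on increments into a bound on distances.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=\frac{m+1+k}{m+1-k}$ and choose $\lambda=\kappa$. Then
\begin{equation}\label{eq:kappa}
1-\Big(1+\frac1\lambda\Big)\frac{k}{m+1}=1-\frac{2k}{m+1+k}=\frac1\kappa .
\end{equation}

Assume first that $\|x^\perp\|\le1$ for all $x\in\cX$. Let $\cS$ maximize $\Gamma$ over $\cX^m$. Take any $x\in\cX$ and put $\cT=(\cS,x)$. Every $\cT_{-j}$ belongs to $\cX^m$, so
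\[
\Delta\Gamma(x|\cS)=\Gamma(\cT)-\Gamma(\cS)\le\Gamma(\cT)-\Gamma(\cT_{-j})\qquad\text{for all }j.
\]
Lemma~\ref{lem:order} and \eqref{eq:kappa} give $\Delta\Gamma(x|\cS)\le\log\kappa$. By Lemma~\ref{lem:increment}, every $v\in V$ satisfies
\begin{equation}\label{eq:normalized}
\|x-A_\cS v\|^2\le\kappa(\kappa-1)+\kappa\|x-v\|^2\le\kappa^2\max\{1,\|x-v\|^2\}.
\end{equation}

For general $\cX$, fix $\eta>0$ and let $\rho_x=\max\{\|x^\perp\|,\eta\}$. Apply the first case to the points $x/\rho_x$, and use \eqref{eq:normalized} with $v/\rho_x$ in place of $v$. Rescaling does not change spans. We obtain $m$ points of $\cX$ and a linear map $A_\eta$ into their span, of norm at most $1$, such that
\[
\|x-A_\eta v\|\le\kappa\max\{\rho_x,\|x-v\|\}=\kappa\max\{\eta,\|x-v\|\}\qquad(x\in\cX,\ v\in V).
\]
Since $\cX^m$ is finite and the maps are bounded, there is a sequence $\eta\to0$ along which the $m$ points stay the same and $A_\eta$ converges. The limit is the required map.
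\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For the upper bound, let $V$ be optimal and $m=\lceil2k/\epsilon\rceil+k-1$. Then $\kappa=1+\frac{2k}{m+1-k}\le1+\epsilon$. The subspace $W=AV$ from Theorem~\ref{thm:main} has dimension at most $k$, and $\dist(x,W)\le(1+\epsilon)\dist(x,V)$ for every $x\in\cX$.

For the lower bound, let $m=s_p(k,\epsilon)$. A set of $k$ orthonormal vectors has optimal cost zero, so $m\ge k$. Next take $n>m$ and orthonormal vectors $e_a$, $e_{a,i}$ for $1\le a\le k$ and $1\le i\le n$. Let $\cX$ consist of the $kn$ points $e_a+e_{a,i}$, grouped by $a$. The span of the $e_a$ shows that $\opt_p(\cX)\le(kn)^{1/p}$.

Suppose a coreset uses $m_a$ points of group $a$, where $\sum_am_a\le m$. Different groups are orthogonal. An unused point of group $a$ therefore has squared distance
\[
1+\min_{c\in\R^{m_a}}\Big\{\Big(1-\sum_ic_i\Big)^2+\|c\|^2\Big\}=1+\frac1{1+m_a}
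\]
from the span of the coreset. The function $\phi(u)=\sqrt{1+1/(1+u)}$ is decreasing and log-convex, hence convex, on $[0,\infty)$. Each group has at least $n-m$ unused points. For every subspace $W$ of the span, the power mean inequality and Jensen's inequality give
\[
\frac{\cost_p(\cX,W)}{(kn)^{1/p}}\ge\frac1{kn}\sum_{x\in\cX}\dist(x,W)\ge\Big(1-\frac mn\Big)\phi\Big(\frac mk\Big).
\]
Letting $n\to\infty$ yields $\phi(m/k)\le1+\epsilon$, that is, $k/(k+m)\le2\epsilon+\epsilon^2\le3\epsilon$. Hence $2m\ge m+k\ge k/(3\epsilon)$.
\end{proof}

\begin{remark}[Flats]
Theorem~\ref{thm:main} also holds for an affine subspace $U$ of dimension $k-1$, with an affine map from $U$ into the affine hull of the $m$ points. To see this, apply it to the points $(x,L)$ and to $V=\spn\{(v,L):v\in U\}$, where $L>0$. Write $A(v,L)=(a_L(v),Lb_L(v))$. The maps $a_L$ and $b_L$ are affine, the point $a_L(v)+(1-b_L(v))x_1$ lies in the affine hull, and
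\[
\|x-a_L(v)\|^2+L^2(1-b_L(v))^2\le\kappa^2\|x-v\|^2 .
\]
Thus $a_L$ stays bounded and $b_L\to1$ as $L\to\infty$. Along a subsequence the chosen points are fixed and $a_L$ converges to the required map. When $U$ is a single point, this gives the order $1/\epsilon$ known for enclosing balls \cite{BC08}.
\end{remark}

\section{Case Study: Comparison of Dimension Reduction Bounds}

We now ask how far a random linear map can reduce the dimension before it changes the optimal cost. For $p=2$, a target dimension of $\mathcal O(k/\epsilon^2)$ suffices \cite{CEMMP15}. The two results we know for general $p$ are both quadratic in $k$ and cubic in $1/\epsilon$. We show that, up to a logarithm, every fixed $p<\infty$ behaves like $p=2$.

\paragraph{Setting.} Let $|\cX|=n$, and let $\Pi\in\R^{t\times d}$ have independent $\mathcal N(0,1/t)$ entries. The goal is
\begin{equation}\label{eq:goal}
(1-\epsilon)\opt_p(\cX)\le\opt_p(\Pi\cX)\le(1+\epsilon)\opt_p(\cX).
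\end{equation}
The earlier bounds are quoted for comparison only, with constant success probability.

\begin{theorem}[Kerber and Raghvendra \cite{KR15}]\label{thm:kr}
For fixed $p$, the version of \eqref{eq:goal} for $k$-dimensional flats holds with $t=\tO(k^2\epsilon^{-3}\log n)$.
\end{theorem}

\begin{theorem}[Charikar and Waingarten \cite{CW25}]\label{thm:cw}
For $1\le p<\infty$, \eqref{eq:goal} holds with $t=\tO(pk^2\epsilon^{-3})$.
\end{theorem}

Our bounds are as follows.

\begin{theorem}\label{thm:jl}
There is an absolute constant $C_0$ such that the following hold for all $\epsilon,\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $t\ge C_0\epsilon^{-2}\big(k\log(2n)+\log(1/\delta)\big)$, then with probability at least $1-\delta$, \eqref{eq:goal} holds for all $p\in[1,\infty]$ simultaneously.
\item[(b)] If $1\le p<\infty$ and $t\ge C_0\epsilon^{-2}\big(pk\log(k/\epsilon)+\log(1/\delta)\big)$, then \eqref{eq:goal} holds with probability at least $1-\delta$.
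\end{enumerate}
\end{theorem}

The plan is to lift a solution from $\R^t$ to $\R^d$ so that it fits all but a negligible part of the data. Makarychev, Makarychev and Razenshteyn \cite{MMR19} used this plan for $k$-means and $k$-medians, by way of Kirszbraun's extension theorem. The idea of removing $n$ by sensitivity sampling is taken from \cite{CW25}.

We need three more lemmas, also proved in the appendix. The first is an analogue of Kirszbraun's theorem in rank $k$. Its proof uses the Cauchy--Binet identity that underlies volume sampling \cite{DRVW06,DW17}.

\begin{lemma}\label{lem:lift}
Let $a_1,\dots,a_N$ and $b_1,\dots,b_N$ lie in two Euclidean spaces. Assume that $\|\sum_ic_ia_i\|\le\alpha\|\sum_ic_ib_i\|$ for every $c\in\R^N$ with at most $k+1$ nonzero entries. Then for all $y_1,\dots,y_N\in\R^k$ and every linear map $C$ from $\R^k$ to the second space, there is a linear map $B$ from $\R^k$ to the first space such that
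\[
\|a_i-By_i\|\le\alpha\|b_i-Cy_i\|\qquad\text{for all }i.
\]
\end{lemma}

The second lemma passes from a small sample to most of the data. Here Theorem~\ref{thm:main} supplies a sample compression scheme in the sense of \cite{LW86}.

\begin{lemma}\label{lem:compress}
Let $\mu$ be a probability distribution on $\cX$, and fix $y_x\in\R^k$ and $\rho_x\ge0$ for each $x\in\cX$. For $\eta,\theta\in(0,1)$, put
\[
m=\lceil2k/\eta\rceil+k-1,\qquad s=(k+1)m,\qquad N=\lceil(8s/\theta)^2\rceil .
\]
Assume that, with probability at least $1/2$ over $N$ independent draws from $\mu$, some linear map $B$ satisfies $\|x-By_x\|\le\rho_x$ at all drawn points. Then some linear map $B'$ satisfies
\[
\mu\{x:\|x-B'y_x\|>(1+\eta)\rho_x\}\le\theta .
\]
\end{lemma}

The third lemma controls the remaining points. It is a crude form of the sensitivity bound of Varadarajan and Xiao \cite{VX12}.

\begin{lemma}\label{lem:sens}
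Let $1\le p<\infty$ and $\opt_p(\cX)>0$. There is $\sigma:\cX\to[0,\infty)$ with $1\le\|\sigma\|_p\le2k+1$ such that $\dist(x,W)\le\sigma(x)\cost_p(\cX,W)$ for all $x\in\cX$ and all subspaces $W$ of dimension at most $k$.
\end{lemma}

We also use two standard Gaussian facts \cite{DS01}, valid for $u\ge0$. First, an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Lu$ with probability at most $e^{-u^2/2}$. Second, for $j\le t$, all singular values of a $t\times j$ standard Gaussian matrix lie within $\sqrt j+u$ of $\sqrt t$ with probability at least $1-2e^{-u^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:jl}]
Call $\Pi$ \emph{$\eta$-faithful} on a multiset $\cZ$ if $(1-\eta)\|z\|\le\|\Pi z\|\le(1+\eta)\|z\|$ for every $z$ in the span of at most $k+1$ points of $\cZ$. For fixed $\cZ$ and $t\ge4(k+1)/\eta^2$, the second Gaussian fact with $u=\eta\sqrt t/2$ and a union bound give
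\begin{equation}\label{eq:faithful}
\Pr(\Pi\text{ is not $\eta$-faithful on }\cZ)\le2|\cZ|^{k+1}e^{-\eta^2t/8}.
\end{equation}
For any subspace $W\subseteq\R^t$ of dimension at most $k$, we can choose a linear map $C$ from $\R^k$ onto $W$ and vectors $y_x\in\R^k$ with
\begin{equation}\label{eq:coords}
\|\Pi x-Cy_x\|=\dist(\Pi x,W)\qquad(x\in\cX).
\end{equation}

\emph{Part (a).} By \eqref{eq:faithful}, $\Pi$ is $\epsilon$-faithful on $\cX$ with probability at least $1-\delta$. On this event, take any $W$ as above and apply Lemma~\ref{lem:lift} to the families $(x)$ and $(\Pi x)$, with $\alpha=1/(1-\epsilon)$. It gives $B$ with $(1-\epsilon)\dist(x,\range B)\le\dist(\Pi x,W)$ for all $x$. This proves the left inequality of \eqref{eq:goal} for all $p$. Exchanging the two families and taking $\alpha=1+\epsilon$ proves the right inequality.

\emph{Part (b), right inequality.} If $\opt_p(\cX)=0$, then $\opt_p(\Pi\cX)=0$ and \eqref{eq:goal} holds. So assume $\opt_p(\cX)>0$, and let $V$ be optimal for $\cX$. Put $G=\sqrt t\,\Pi$ and $\Phi(G)=\|(\|Gx^\perp\|)_{x\in\cX}\|_p$. The subspace $\Pi V$ shows that $\opt_p(\Pi\cX)\le\Phi(G)/\sqrt t$.

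The function $\Phi$ is a seminorm with $\Phi(G)\le\|G\|_F\opt_p(\cX)$, so it is $\opt_p(\cX)$-Lipschitz. For a unit vector $e$ and $j=\lceil p/2\rceil$,
\[
\mathbb E\|Ge\|^{2j}=t(t+2)\cdots(t+2j-2)\le(t+p)^j .
\]
Hence $\mathbb E\Phi\le(\mathbb E\Phi^p)^{1/p}\le\sqrt{t+p}\,\opt_p(\cX)$. By the first Gaussian fact, with probability at least $1-\delta/2$,
\[
\opt_p(\Pi\cX)\le\Big(\sqrt{1+p/t}+\sqrt{2\log(2/\delta)/t}\Big)\opt_p(\cX)\le(1+\epsilon)\opt_p(\cX).
\]

\emph{Part (b), left inequality.} Take $\sigma$ from Lemma~\ref{lem:sens}, and set
\[
\mu(x)=\frac{\sigma(x)^p}{\|\sigma\|_p^p},\qquad\eta=\frac\epsilon3,\qquad\theta=\Big(\frac{\eta}{2k+1}\Big)^p .
\]
The number $N$ of Lemma~\ref{lem:compress} then satisfies $\log N=\mathcal O(p\log(k/\epsilon))$. Let $\cZ$ consist of $N$ independent draws from $\mu$, independent of $\Pi$. For large enough $C_0$, the right side of \eqref{eq:faithful} is at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ the map $\Pi$ satisfies
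\[
\Pr\nolimits_\cZ(\Pi\text{ is $\eta$-faithful on }\cZ)\ge\tfrac12 .
\]

Fix such a $\Pi$. Let $W$ be optimal for $\Pi\cX$, choose $C$ and $y_x$ as in \eqref{eq:coords}, and put $\rho_x=\dist(\Pi x,W)/(1-\eta)$. None of these depends on $\cZ$. Whenever $\Pi$ is $\eta$-faithful on $\cZ$, Lemma~\ref{lem:lift} gives a map $B$ with $\|x-By_x\|\le\rho_x$ on $\cZ$. So Lemma~\ref{lem:compress} applies. It gives a subspace $W'=\range B'$ of dimension at most $k$ with $\dist(x,W')\le(1+\eta)\rho_x$ outside a set $\mathcal E$ with $\mu(\mathcal E)\le\theta$.

The restriction of $\sigma$ to $\mathcal E$ has $\ell_p$ norm at most $(2k+1)\theta^{1/p}=\eta$. Lemma~\ref{lem:sens} and the triangle inequality now give
\[
\cost_p(\cX,W')\le\frac{1+\eta}{1-\eta}\opt_p(\Pi\cX)+\eta\cost_p(\cX,W').
\]
Therefore $\opt_p(\Pi\cX)\ge\frac{(1-\eta)^2}{1+\eta}\opt_p(\cX)\ge(1-\epsilon)\opt_p(\cX)$.
\end{proof}

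Up to logarithms, parts (a) and (b) are smaller by a factor $k/\epsilon$ than the bounds in Theorems~\ref{thm:kr} and~\ref{thm:cw}. No further polynomial saving in $k$ or $\epsilon$ is possible.

\begin{remark}[The order $k/\epsilon^2$ is necessary]
Fix $p<\infty$ and $\epsilon\in(0,1/2)$. By the uniform law of large numbers, there are a finite subset $\cX$ of the unit sphere of $\R^{k+1}$ and $c>0$ such that $c\le\|(\langle x,u\rangle)_{x\in\cX}\|_p\le(1+\epsilon)c$ for all unit vectors $u$. Then $\opt_p(\cX)\ge c$, so \eqref{eq:goal} requires $t>k$.

Let $w\in\range\Pi$ be a left singular vector for the least singular value $s_{\min}$ of $\Pi$. The $k$-dimensional subspace of $\range\Pi$ orthogonal to $w$ has cost at most $(1+\epsilon)c\,s_{\min}$. So \eqref{eq:goal} forces $s_{\min}\ge1-2\epsilon$. By the Marchenko--Pastur law \cite{MP67}, if $k\to\infty$ and $k/t\to\beta\in(0,1]$, then $s_{\min}\le1-\sqrt\beta+o(1)$ with probability tending to one. A constant success probability therefore requires $t\ge(1-o(1))k/(4\epsilon^2)$ as $k\to\infty$.
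\end{remark}

\section{Conclusion}

We have shown that spanning coresets for $\ell_p$ subspace approximation have optimal size $\Theta(k/\epsilon)$, uniformly in $p\in[1,\infty]$. For each fixed finite $p$, we also determined the target dimension of Gaussian dimension reduction up to a logarithmic factor. The coreset is a maximizer of information gain relative to the target subspace. Since this rule uses the target, it is a structural result and does not by itself find a good subspace. We leave two quantitative questions open. As $\epsilon\to0$, our proofs place the leading constant of $k/\epsilon$ between $1/2$ and $2$, and its exact value may depend on $p$. We also do not know whether the factor $\log(k/\epsilon)$ in Theorem~\ref{thm:jl}(b) can be removed.

\newpage
\appendix
\section{Deferred proofs of the lemmas}

\paragraph{Additional notation.} For $\cS=(x_1,\dots,x_m)$ and $\Sigma=\sum_ix_ix_i^\top$, let
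\[
R_\cS=I-A_\cS=\lambda(\lambda I+\Sigma)^{-1},\qquad q_\cS(z)=z^\top R_\cS z .
\]
Since $0\preceq R_\cS\preceq I$, we have $R_\cS^2\preceq R_\cS$ and $0\le q_\cS(z)\le\|z\|^2$.

We begin with two standard identities. The first is the increment formula used in \cite{HKLL21}.

\begin{lemma}\label{lem:basic}
For all $\cS$ and $z$,
\[
\Delta\gamma(z|\cS)=\log\Big(1+\frac{q_\cS(z)}\lambda\Big),\qquad
q_\cS(z)=\min_{c\in\R^m}\Big\{\Big\|z-\sum_ic_ix_i\Big\|^2+\lambda\|c\|^2\Big\}.
\]
\end{lemma}

\begin{proof}
Let $D$ have columns $x_1,\dots,x_m$, so that $G_\cS=D^\top D$ and $\Sigma=DD^\top$. Then $\gamma(\cS)=\log\det(I+\Sigma/\lambda)$, and the matrix determinant lemma gives the first identity. The minimum is attained at $c=(\lambda I+D^\top D)^{-1}D^\top z$. Its value is
\[
\|z\|^2-z^\top D(\lambda I+D^\top D)^{-1}D^\top z=\|z\|^2-z^\top A_\cS z=q_\cS(z).\qedhere
\]
\end{proof}

\paragraph{Proofs of the lemmas.}

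\begin{proof}[Proof of Lemma~\ref{lem:increment}]
Put $r=x-v$ and $\Delta=\Delta\Gamma(x|\cS)$. The map $z\mapsto z^\perp$ is a linear contraction, so the second identity of Lemma~\ref{lem:basic} gives $q_{\cS^\perp}(z^\perp)\le q_\cS(z)$ for every $z$. We use this for $z=x$ and for $z=r$, noting that $r^\perp=x^\perp$. By the first identity,
\begin{equation}\label{eq:ratio}
e^{\Delta}=\frac{\lambda+q_\cS(x)}{\lambda+q_{\cS^\perp}(x^\perp)}\ge\max\Big\{1,\ \frac{\lambda+q_\cS(x)}{\lambda+q_\cS(r)}\Big\}.
\end{equation}
Since $x-A_\cS v=r+R_\cS v$ and $R_\cS^2\preceq R_\cS$,
\begin{align*}
\|x-A_\cS v\|^2
&\le\|r\|^2+2r^\top R_\cS v+v^\top R_\cS v\\
&=\|r\|^2+q_\cS(x)-q_\cS(r)\\
&\le\|r\|^2+(e^\Delta-1)(\lambda+q_\cS(r))\\
&\le\|r\|^2+(e^\Delta-1)(\lambda+\|r\|^2).
\end{align*}
The last two steps use \eqref{eq:ratio} and $q_\cS(r)\le\|r\|^2$. Adding $\lambda$ to both sides gives the claim.
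\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Let $E=(I+G_\cT/\lambda)^{-1}$ and $F=(I+G_{\cT^\perp}/\lambda)^{-1}$, and write $\Delta_j=\Delta\Gamma(x_j|\cT_{-j})$. Cramer's rule gives
\[
E_{jj}=\exp\big(-\Delta\gamma(x_j|\cT_{-j})\big),\qquad
F_{jj}=\exp\big(-\Delta\gamma(x_j^\perp|\cT_{-j}^\perp)\big).
\]
Hence $E_{jj}=e^{-\Delta_j}F_{jj}$. By Lemma~\ref{lem:basic} and $\|x_j^\perp\|\le1$, we also have $F_{jj}\ge(1+1/\lambda)^{-1}$.

The matrix $G_\cT-G_{\cT^\perp}$ is the Gram matrix of the projections of the points onto $V$, so it has rank at most $k$. The same rank bound holds for
\[
F-E=\tfrac1\lambda F(G_\cT-G_{\cT^\perp})E .
\]
This matrix is symmetric and satisfies $F-E\preceq F\preceq I$. Consequently
\[
\sum_{j=1}^{m+1}F_{jj}\big(1-e^{-\Delta_j}\big)=\tr(F-E)\le k .
\]
Some $j$ therefore satisfies $1-e^{-\Delta_j}\le k/\tr F\le(1+1/\lambda)k/(m+1)$.
\end{proof}

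\begin{proof}[Proof of Lemma~\ref{lem:lift}]
If all $y_i$ vanish, take $B=0$. Otherwise we may replace $\R^k$ by the span of the $y_i$, since the hypothesis remains true for smaller $k$. So assume that the $y_i$ span $\R^k$. Put $\rho_i=\alpha\|b_i-Cy_i\|$. We first show that
\begin{equation}\label{eq:weighted}
\min_B\sum_iw_i\|a_i-By_i\|^2\le\sum_iw_i\rho_i^2\qquad\text{for all }w_1,\dots,w_N>0 .
\end{equation}

Let $M_a$, $M_b$ and $Y$ have columns $\sqrt{w_i}\,a_i$, $\sqrt{w_i}\,b_i$ and $\sqrt{w_i}\,y_i$, respectively. Let $P$ be the orthogonal projection of $\R^N$ onto $\ker Y$. For $u\in\R^N$, let $Z$ be the matrix $Y$ with the additional row $u^\top$. A Schur complement and the Cauchy--Binet formula give
\[
\det(YY^\top)\,u^\top Pu=\det(ZZ^\top)=\sum_{|J|=k+1}\det(Z_J)^2 ,
\]
where $Z_J$ consists of the columns indexed by $J$. Each $\det(Z_J)$ is a linear form in $u$ that involves only the coordinates in $J$. Hence $P=\sum_Jc_Jc_J^\top$ for some vectors $c_J$ supported on $J$. Solving the least squares problem row by row, and applying the hypothesis to the vectors $(\sqrt{w_i}\,(c_J)_i)_i$, we get
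\begin{align*}
\min_B\|M_a-BY\|_F^2&=\tr(M_aPM_a^\top)=\sum_J\|M_ac_J\|^2\\
&\le\alpha^2\sum_J\|M_bc_J\|^2=\alpha^2\tr(M_bPM_b^\top)\le\alpha^2\|M_b-CY\|_F^2 .
\end{align*}
This is \eqref{eq:weighted}.

Now consider the set
\[
\mathcal K=\{h\in\R^N:\text{some linear $B$ satisfies }\|a_i-By_i\|^2\le h_i\text{ for all }i\}.
\]
It is nonempty and convex. It is also closed: the $y_i$ span $\R^k$, so $B$ stays bounded when $h$ does. Suppose that $(\rho_i^2)_i\notin\mathcal K$. Strict separation gives $w\in\R^N$ with $\sum_iw_i\rho_i^2<\inf_{h\in\mathcal K}\langle w,h\rangle$. Since $\mathcal K$ is closed under increasing coordinates, $w\ge0$. Since $\mathcal K\subseteq[0,\infty)^N$, the strict inequality survives when a small positive number is added to every $w_i$. This contradicts \eqref{eq:weighted}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Call a linear map $B:\R^k\to\R^d$ \emph{valid at $x$} if $\|x-By_x\|\le(1+\eta)\rho_x$. This is a closed convex condition on $B$. For $\cS\in\cX^m$ and $\cT\in\cX^{km}$, consider the maps that have range in $\spn(\cS)$ and are valid at all points of $\cT$. Let $B_{\cS,\cT}$ be the unique such map of least Frobenius norm, or zero if there is none.

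Let $\cZ$ be a sample for which the map $B$ in the hypothesis exists. Apply Theorem~\ref{thm:main} to $\cZ$ and $V=\range B$. It gives $\cS\in\cZ^m$ and a map $A$ such that $AB$ has range in $\spn(\cS)$ and is valid on all of $\cZ$. Let $B^*$ be the map of least norm with these two properties.

The maps with range in $\spn(\cS)$ form a vector space of dimension at most $km$. In this space, the $N$ convex sets defined by validity at the sample points and the open ball $\{B:\|B\|_F<\|B^*\|_F\}$ have empty intersection. By Helly's theorem, at most $km+1$ of these sets already have empty intersection. The ball must be among them, since all the others contain $B^*$. Let $\cT$ list the sample points that define the remaining sets, padded with arbitrary sample points to length $km$. Then $B_{\cS,\cT}=B^*$. So with probability at least $1/2$, some map $B_{\cS,\cT}$ built from sample points is valid on the whole sample.

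Call a map \emph{bad} if the set where it is not valid has $\mu$-measure greater than $\theta$. Fix the $s$ sample positions from which $\cS$ and $\cT$ are read, and condition on the draws at these positions. At least $N-s\ge N/2$ independent draws remain. If $B_{\cS,\cT}$ is bad, it is valid at all of them with probability at most $e^{-\theta N/2}$. There are $N^s$ choices of positions, and we have $\log N\le\sqrt N$ and $\theta\sqrt N\ge8s$. So the probability that some bad map built from sample points is valid on the whole sample is at most
\[
N^se^{-\theta N/2}\le\exp\big(s\sqrt N-4s\sqrt N\big)<\tfrac12 .
\]
It follows that some $B_{\cS,\cT}$ is not bad, and we take it as $B'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $V$ be optimal for $\cX$ and put $v_x=x-x^\perp$. The functions $x\mapsto\langle u,v_x\rangle$, for $u\in\R^d$, form a space $\mathcal L$ of dimension at most $k$, which we equip with the $\ell_p$ norm on $\cX$. By Auerbach's lemma, $\mathcal L$ has a basis of unit vectors $f_j$ whose coordinate functionals have norm one. With $h=\sum_j|f_j|$, this gives
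\[
\|h\|_p\le k,\qquad|f(x)|\le h(x)\|f\|_p\quad(f\in\mathcal L,\ x\in\cX).
\]

Fix $x$ and $W$. Choose $u$ orthogonal to $W$ with $\|u\|\le1$ and $\langle u,v_x\rangle=\dist(v_x,W)$. The function $f(z)=\langle u,v_z\rangle$ satisfies $|f(z)|\le\dist(z,W)+\|z^\perp\|$ for all $z\in\cX$. Hence $\|f\|_p\le\cost_p(\cX,W)+\opt_p(\cX)\le2\cost_p(\cX,W)$, and
\[
\dist(x,W)\le\|x^\perp\|+f(x)\le\Big(\frac{\|x^\perp\|}{\opt_p(\cX)}+2h(x)\Big)\cost_p(\cX,W).
\]
Let $\sigma(x)$ be the expression in parentheses. Its two terms are nonnegative and have $\ell_p$ norms $1$ and at most $2k$, so $1\le\|\sigma\|_p\le2k+1$.
\end{proof}

\end{document}
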